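# Bayesian Classification of Hidden Markov Models: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kehagias proved that a Bayesian classifier, given stationary ergodic data and a countable list of positive Hidden Markov Models, almost surely settles on the models closest to the data in cross entropy. We give a short proof of this theorem, including the existence of the cross entropies. The proof uses one fact about a positive matrix: it maps nonnegative vectors to vectors with comparable entries. This fact, a monotone sequence and a telescoping product reduce the theorem to the ergodic theorem for a bounded function. No rate of forgetting, projective metric or subadditive ergodic theorem is needed.

## 1 Introduction

Suppose that a stationary ergodic source emits symbols $y_1,y_2,\dots$ from a finite alphabet, and that countably many Hidden Markov Models (HMM's) compete to describe it. None of them need be correct. Kehagias [9] adapted the Partition Algorithm of Lainiotis [11] to compute their posterior probabilities, and showed that a model of larger cross entropy becomes negligible beside one of smaller cross entropy. The present paper proves this in three steps.

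1. A single chain of inequalities shows that each model has a prediction probability given the infinite past, so that its cross entropy is defined.
2. The product of these predictions telescopes, and equals the likelihood up to a bounded factor. The ergodic theorem then gives the main result, Theorem 1.
3. Rounding the parameters gives concentration of the posterior, for finite and infinite lists at once.

The difficulty lies in showing that the normalized log-likelihood converges *and* that its limit is the integral appearing in the cross entropy. We know of three earlier approaches.

The first, due to Baum and Petrie [1] and followed in [9], is exponential forgetting. A streamlined version is given by Douc, Moulines and Rydén [7, Lemmas 1–3 and Corollary 1]; Douc and Moulines [6] treat general misspecified models. One shows that the hidden chain stays Markov when conditioned on the observations, minorizes its kernels, and iterates to obtain a geometric rate. The rate makes the predictions a Cauchy sequence. It is then transferred to their logarithms, and the errors are summed over time.

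The second approach obtains the geometric rate from Garrett Birkhoff's contraction formula for the projective metric, of which [10] gives a recent elementary derivation. Chazottes and Ugalde [4] proceed in this way for functions of Markov chains. They too sum the errors, arriving at a Gibbs inequality in the sense of Bowen [3].

The third approach uses random matrix products [8] or subadditive ergodic theorems [12, 13]. Convergence then follows quickly, but from a deeper theorem. The construction of the integrand and the identification of the limit remain to be done; see the discussion in [6, Section 2].

Our proof has no conditioned chain, no contraction to iterate and no errors to sum. The reason is that the *bare existence* of the limiting predictions already yields the Gibbs inequality, and bare existence can be read off a bounded monotone sequence.

The ingredients are classical. Comparability of entries in positive matrix products is used in [8]. Monotone minima occur in the theory of Markov chains [5] and in [1, 9], where they are paired with maxima to produce a contraction; our eq. (12) is a relative of [9, eq. (44)]. Subtracting the largest admissible multiple of a positive function is the device by which Harnack's inequality gives Liouville's theorem. The rounding step is a form of Wald's covering argument [14]. What we contribute is the shorter route through these ingredients, which we have not seen elsewhere.

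Section 2 fixes notation, Section 3 recalls the algorithm, Section 4 states the theorems and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminaries

The source $\{Y_t\}$ is stationary and takes values in $\Omega_Y=\{1,\dots,L\}$. Its probability function is $p$ and its law is $\pi$. As usual we extend it to all $t\in\mathbb Z$, which preserves ergodicity. The shift is $(Ty)_s=y_{s+1}$. We use the ergodic theorem [2] in the following form: *if $\pi$ is stationary and ergodic and $G$ is bounded and measurable, then*

$$\frac1t\sum_{s=1}^tG(T^sy)\to\int G\,d\pi\qquad\pi\text{-almost surely.}\tag{1}$$

For each $\theta$ in a countable set $\Theta$ we have an HMM with transition matrix $P^\theta$, emission matrix $Q^\theta$ and stationary row vector $\mu^\theta$. To each symbol $a\in\Omega_Y$ attach the matrix

$$M_a^\theta(x,z)\doteq P^\theta_{xz}Q^\theta_{za}.$$

Let $\mathbf 1$ be the column vector of ones. Summing over hidden paths, the stationary model gives a word the probability

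$$p^\theta(y_m\dots y_n)=\mu^\theta M^\theta_{y_m}\cdots M^\theta_{y_n}\mathbf 1.\tag{2}$$

Inequalities between vectors or matrices are meant entrywise.

As in [9], the prediction from the infinite past is the pointwise limit

$$g^\theta(y)=p^\theta(y_0\mid y_{-1}y_{-2}\dots)\doteq\lim_{n\to\infty}\frac{p^\theta(y_{-n}\dots y_0)}{p^\theta(y_{-n}\dots y_{-1})},\tag{3}$$

and the entropy and cross entropy are

$$H(p)\doteq-\int\log p(y_0\mid y_{-1}y_{-2}\dots)\,d\pi,\qquad H(p^\theta;p)\doteq-\int\log g^\theta\,d\pi-H(p).\tag{4}$$

The number $H(p)$ is a conditional entropy of a variable with $L$ values, so it lies in $[0,\log L]$. The existence of the limit (3) is proved in Lemma 6. Martingale convergence would give it only almost surely under the model, whose law may be singular to $\pi$.

## 3 The Classification Algorithm

Choose prior probabilities $p_0^\theta>0$ and, for each model, an initial probability row vector $\nu^\theta$. The likelihood at time $t$ is

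$$\ell_t^\theta\doteq\nu^\theta M^\theta_{y_1}\cdots M^\theta_{y_t}\mathbf 1,\qquad\ell_0^\theta=1.\tag{5}$$

Multiplying from left to right is the forward recursion. The algorithm updates the posterior by

$$p_t^\theta=\frac{(\ell_t^\theta/\ell_{t-1}^\theta)\,p_{t-1}^\theta}{\sum_{\zeta\in\Theta}(\ell_t^\zeta/\ell_{t-1}^\zeta)\,p_{t-1}^\zeta}\tag{6}$$

and reports a $\theta$ for which $p_t^\theta$ is largest. Under the assumptions below $0<\ell_t^\theta\le1$, and induction on $t$ gives Bayes' formula

$$p_t^\theta=\frac{p_0^\theta\,\ell_t^\theta}{\sum_{\zeta\in\Theta}p_0^\zeta\,\ell_t^\zeta}.\tag{7}$$

**Remark:** In [9] the algorithm starts from the uniform vector, while the analysis uses $\nu^\theta=\mu^\theta$. We allow any $\nu^\theta$, so both choices are covered.

## 4 Convergence of the Classification Algorithm

We make two assumptions.

**A** The source is stationary and ergodic, with values in $\{1,\dots,L\}$.

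**B** The set $\Theta$ is countable, each $P^\theta$ is $K\times K$ and each $Q^\theta$ is $K\times L$. There are $\beta,\gamma>0$ such that $P^\theta_{xz}\ge\beta$ and $Q^\theta_{za}\ge\gamma$ for all $\theta,x,z,a$.

These are conditions A1, A2 and B1–B4 of [9]. Its condition A3, a lower bound on the conditional probabilities of the source, is not needed.

**Theorem 1** *Under A and B, every $H(p^\theta;p)$ is well defined and finite. Whenever $H(p^\zeta;p)<H(p^\theta;p)$,*

$$\lim_{t\to\infty}\frac{p_t^\theta}{p_t^\zeta}=0\qquad\pi\text{-almost surely.}$$

For the next theorem write $\Theta_\delta\doteq\{\theta:H(p^\theta;p)\le\delta\}$ and $\Theta^\delta\doteq\Theta\setminus\Theta_\delta$, and let $h^0\doteq\inf_\theta H(p^\theta;p)$.

**Theorem 2** *Under A and B, for every $\epsilon>h^0$,*

$$\lim_{t\to\infty}\sum_{\theta\in\Theta^\epsilon}p_t^\theta=0\qquad\pi\text{-almost surely.}\tag{8}$$

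*In particular, the following hold $\pi$-almost surely.*

**Case 1.** *If $\Theta$ is finite, the posterior mass of $\Theta_{h^0}$ tends to $1$ and that of $\Theta^{h^0}$ to $0$.*

**Case 2.** *If $\Theta=\Theta_\delta\cup\Theta^\epsilon$ with $0\le\delta<\epsilon$ and $\Theta_\delta\ne\emptyset$, the posterior mass of $\Theta_\delta$ tends to $1$ and that of $\Theta^\epsilon$ to $0$.*

**Remark:** The two cases make up Theorem 2 of [9]. The condition $\Theta_\delta\ne\emptyset$ is tacit there, and is necessary because the empty set has no mass. The proof of Case 2 in [9] uses one time threshold for infinitely many pairs of models, which Theorem 1 alone does not provide. Our rounding step supplies the required uniformity.

Finally, let $\Theta=\{1,2,\dots\}$. Define the truncated posteriors $p_t^{\theta,N}$, for $\theta\le N$, by running (6) from the same priors with the sum restricted to $\zeta\le N$.

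**Theorem 3** *Under B, for every observation sequence, every $\theta$ and every $t\ge1$,*

$$\lim_{N\to\infty}\frac{p_t^{\theta,N}}{p_t^\theta}=1\qquad\text{and}\qquad\lim_{N\to\infty}\frac{p_t^\theta-p_t^{\theta,N}}{p_t^\theta}=0.$$

**Remark:** This contains Theorem 3 of [9], which assumes a unique best model and concerns large $t$ and almost all sequences.

## 5 Conclusions

All three convergence theorems of [9] follow from elementary matrix inequalities and one use of the ergodic theorem per model. The Appendix shows that the log-likelihood stays within $\log(1/\beta)$ of an ergodic sum, for every sequence and at every time, without estimating how fast the model forgets. The remaining appeal to (1) is intrinsic: when $K=1$, Lemma 4 below is itself the law of large numbers for a function of $Y_t$.

## A Appendix: Proof of Theorems

Theorems 1 and 2 rest on the following lemma.

**Lemma 4** *Under A and B, for every $\theta$ the number $H(p^\theta;p)$ is well defined and finite, and*

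$$\lim_{t\to\infty}-\frac1t\log\ell_t^\theta=H(p^\theta;p)+H(p)\qquad\pi\text{-almost surely.}\tag{9}$$

We prove it after two preparatory lemmas. Until then $\theta$ is fixed, and we omit it from $P$, $Q$, $M_a$, $\mu$, $\nu$ and $g$. Assumption B gives

$$\beta\gamma\le M_a(x,z)\le1,\qquad\gamma\mathbf 1\le M_a\mathbf 1\le\mathbf 1.\tag{10}$$

Call a column vector $f$ *flat* if $f\ge0$ and $\min f\ge\beta\max f$. Any two weighted averages of the entries of a flat vector are within a factor $1/\beta$ of each other. A single entry counts as such an average.

**Lemma 5** *If $f\ge0$, then $M_af$ is flat.*

**Proof:** Put $S=\sum_zQ_{za}f(z)$. Since $\beta\le P_{xz}\le1$, every entry of $M_af$ lies in $[\beta S,S]$. •

**Lemma 6** *The limit $g(y)$ in (3) exists for every $y$ and lies in $[\gamma,1]$.*

**Proof:** For $n\ge1$ put

$$u_n=M_{y_{-n}}\cdots M_{y_{-1}}M_{y_0}\mathbf 1,\qquad v_n=M_{y_{-n}}\cdots M_{y_{-1}}\mathbf 1,\qquad d_n=\min_x\frac{u_n(x)}{v_n(x)}.\tag{11}$$

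By (2), the quotient in (3) is $\mu u_n/\mu v_n$. By (10), $v_n>0$ and $\gamma\le d_n\le1$. The definition of $d_n$ gives $u_n-d_nv_n\ge0$, so by Lemma 5 the vector

$$f\doteq u_{n+1}-d_nv_{n+1}=M_{y_{-n-1}}(u_n-d_nv_n)$$

is flat. So is $v_{n+1}$. Thus $\mu f\le f(x)/\beta$ and $\mu v_{n+1}\ge\beta v_{n+1}(x)$ for every $x$, and

$$0\le\frac{\mu f}{\mu v_{n+1}}=\frac{\mu u_{n+1}}{\mu v_{n+1}}-d_n\le\frac1{\beta^2}\min_x\frac{f(x)}{v_{n+1}(x)}=\frac{d_{n+1}-d_n}{\beta^2}.\tag{12}$$

Hence $d_n$ is nondecreasing and has a limit in $[\gamma,1]$. The right side of (12) therefore tends to $0$, and $\mu u_{n+1}/\mu v_{n+1}$ has the same limit as $d_n$. •

**Proof of Lemma 4** By Lemma 6, $\log g$ is bounded, and it is measurable as a pointwise limit of functions of finitely many coordinates. So $H(p^\theta;p)$ is well defined and finite.

Fix $y$ and $t\ge1$. Put $w=M_{y_1}\cdots M_{y_t}\mathbf 1$ and $\lambda_n=\mu M_{y_{-n}}\cdots M_{y_0}$. The following finite product telescopes:

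$$\prod_{s=1}^tg(T^sy)=\lim_{n\to\infty}\prod_{s=1}^t\frac{p^\theta(y_{-n}\dots y_s)}{p^\theta(y_{-n}\dots y_{s-1})}=\lim_{n\to\infty}\frac{p^\theta(y_{-n}\dots y_t)}{p^\theta(y_{-n}\dots y_0)}=\lim_{n\to\infty}\frac{\lambda_nw}{\lambda_n\mathbf 1}.$$

Both $\lambda_nw/\lambda_n\mathbf 1$ and $\ell_t^\theta=\nu w$ are weighted averages of the entries of $w$, which is flat by Lemma 5. Therefore

$$\beta\,\ell_t^\theta\le\prod_{s=1}^tg(T^sy)\le\beta^{-1}\ell_t^\theta.\tag{13}$$

Take logarithms, divide by $t$, and apply (1) to $G=\log g$. By (4), the result is (9). •

**Proof of Theorem 1** The first assertion is part of Lemma 4. By (7) and (9), almost surely

$$\frac1t\log\frac{p_t^\theta}{p_t^\zeta}=\frac1t\log\frac{p_0^\theta\,\ell_t^\theta}{p_0^\zeta\,\ell_t^\zeta}\to H(p^\zeta;p)-H(p^\theta;p)<0,$$

so the ratio tends to $0$. •

**Proof of Theorem 2** To prove (8) we may assume $\Theta^\epsilon\ne\emptyset$. Choose $\zeta$ with $\eta\doteq\epsilon-H(p^\zeta;p)>0$. Put two models of $\Theta^\epsilon$ in the same class if their integers $\lfloor\eta^{-1}\log M_a^\theta(x,z)\rfloor$ agree for all $a,x,z$. By (10) there are finitely many classes. Let $F$ contain one member of each.

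If $\xi\in F$ represents $\theta$, then $M_a^\theta\le e^\eta M_a^\xi$ for all $a$. Hence, for $t\ge1$,

$$\ell_t^\theta\le e^{\eta t}\,\nu^\theta M_{y_1}^\xi\cdots M_{y_t}^\xi\mathbf 1\le\beta^{-1}e^{\eta t}\,\ell_t^\xi,$$

where the second inequality uses Lemma 5. Since the priors sum to $1$, (7) gives

$$\sum_{\theta\in\Theta^\epsilon}p_t^\theta\le\frac{\sum_{\theta\in\Theta^\epsilon}p_0^\theta\,\ell_t^\theta}{p_0^\zeta\,\ell_t^\zeta}\le\frac1{\beta p_0^\zeta}\,\max_{\xi\in F}\frac{e^{\eta t}\ell_t^\xi}{\ell_t^\zeta}.$$

By (9), each of the finitely many terms under the maximum almost surely has exponential rate

$$\eta+H(p^\zeta;p)-H(p^\xi;p)=\epsilon-H(p^\xi;p)<0.$$

This proves (8).

In Case 1, choose $\epsilon>h^0$ so close to $h^0$ that $\Theta^\epsilon=\Theta^{h^0}$. In Case 2, $h^0\le\delta<\epsilon$, so (8) applies to the given $\epsilon$. In both cases the mass of the complement tends to $1$. •

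**Proof of Theorem 3** For $t\ge1$, the induction that gave (7) gives the same formula for $p_t^{\theta,N}$, with the sum restricted to $\zeta\le N$. Hence

$$\frac{p_t^{\theta,N}}{p_t^\theta}=\Big(\sum_{\zeta\le N}p_t^\zeta\Big)^{-1}\to1\qquad\text{as }N\to\infty.$$

Subtracting from $1$ gives the second limit. •
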